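\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\Keff}{K_{\mathrm{eff}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\eps}{\boldsymbol{\varepsilon}}
\newcommand{\bchi}{\boldsymbol{\chi}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\blambda}{\boldsymbol{\lambda}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}
\newcommand{\bLambda}{\boldsymbol{\Lambda}}

\begin{document}

\title{The Speedup of Over-the-Air Federated Learning per Bit of Channel Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blind over-the-air federated learning schemes often still give each device a coarse estimate of its channel phase. This paper asks how much of this knowledge is needed. We consider $K$ devices, a server that knows the channels, and fading whose law is unchanged when the channel of any device changes sign. The devices jointly hold $b$ bits of information about the current channels and may use arbitrary nonlinear codes. The signal-to-noise ratio, the number of antennas, and the number of channel uses per parameter are fixed. For independent Gaussian updates, we prove that the aggregate is worth at most $(\sqrt{2b\ln 2}+O(K^{1/4}\ln K))^2$ error-free devices, whatever the model size. Under flat Rayleigh fading and equal batch sizes, an uncoded weighted aggregation matches this bound when $\sqrt K\ln^2K\ll b\ll K$. In this range each bit asymptotically buys exactly $2\ln 2$ devices. The same law gives the minimax speedup of strongly convex learning by stateless devices with identically distributed data. In these settings, a speedup linear in $K$ requires $\Omega(K)$ bits per round, so the two bits per device used by quadrant phase compensation are order-optimal.
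\end{abstract}

\section{Introduction}
The statistical benefit of federated learning (FL) \cite{mcmahan} comes from averaging. An average of $K$ independent updates has $K$ times less variance than a single update, which is known as linear speedup. Over-the-air computation \cite{nazer} promises this gain at a bandwidth that does not grow with $K$, since the channel adds the signals. Fading puts the promise in doubt: signals that arrive with unrelated phases cancel as often as they add.

The usual remedy is channel state information at the transmitters (CSIT), which must be renewed whenever the channel changes. Azimi-Abarghouyi and Tassiulas \cite{wafel} showed that little of it is needed. In their scheme, \texttt{WAFeL}, a device only rotates its channel into the first quadrant, and the server chooses the aggregation weights after observing the channel. A quadrant is still two bits per device. Could a better receiver, a joint description of all the channels, or a code across the many entries of an update remove this requirement too? We show that none of these can, and we compute the speedup that one bit provides.

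\subsection{Prior Work}
Over-the-air FL has been designed with channel inversion \cite{baa}, with phase correction \cite{gbma,wafel}, with large receive arrays \cite{amiri}, and with non-coherent detection \cite{wen,dahl1}; see \cite{survey} for a survey. In distributed estimation, the harm done by zero-mean fading to type-based access was observed in \cite{mergen}. Quantized phase feedback for linear transmission is analyzed in \cite{banavar,dahl2}, and the beamforming gain of a feedback codebook in \cite{honig}. These results concern given signaling formats. They do not limit what other codes can achieve.

Lower bounds for over-the-air estimation and optimization appear in \cite{lee,jha}, for channels without unknown fading. The aligned images method \cite{davoodi} handles arbitrary codes under imperfect CSIT, but it measures degrees of freedom at high signal-to-noise ratio (SNR). We know of no earlier converse that ties the speedup of arbitrary codes to the amount of CSIT.

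Several ingredients of this paper are known. The constant $2\ln2$, and the idea of reporting the index of a maximum, occur in distributed correlation estimation \cite{hadar1,hadar2}. Our scheme, and our auxiliary bound for small models, adapt those ideas and those of \cite{honig}. The main converse uses Hoeffding's projection \cite{hoeffding}, a bound on Fisher information by mutual information as in \cite{barnes}, and the Gaussian perturbation of \cite{eldan,elalaoui}. The new step is the counting argument with virtual receivers in Lemmas 1--3.

\subsection{Key Contributions}
In the asymptotic statements below, $K$ grows while the SNR, the number of antennas, and the channel uses per parameter stay fixed.

\textit{Converse for Arbitrary Codes:} For sign-symmetric fading and independent Gaussian updates, we bound the effective number of devices in terms of the mutual information between the channels and what the devices know. The bound is explicit and uniform in the model size. It therefore covers long lattice and digital codes, as well as energy detection.

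\textit{Exact Value of a Bit:} For flat Rayleigh fading and equal batch sizes, an uncoded scheme attains $(2\ln2+o(1))b$ effective devices. This is optimal when $\sqrt K\ln^2K\ll b\ll K$. For channels with only a sign ambiguity, we obtain the entire limiting curve in $b/K$.

\textit{Convergence Analysis:} In the same range of $b$, we determine the minimax error of smooth strongly convex learning, including its leading constant. This result assumes stateless devices that draw fresh, identically distributed samples.

\textit{System Insights:} Under Rayleigh fading, no code matches the speedup of quadrant compensation with a third of its channel information. Attaining the optimal value of a bit by single-antenna linear transmission requires negative aggregation weights.

\textit{Notation:} $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, $\odot$ is the entrywise product, and $\preceq$ is the semidefinite order. Mutual information is in nats. We write $x\ll y$ for $x/y\to0$.

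\section{System Model}
\subsection{Setup}
The model has $s$ real parameters. In one round, each of $K$ devices sends $\vv x_k\in\mathbb C^n$, and a server with $M$ antennas receives
\begin{align}
\vv y=\sum_{k=1}^K\vv H_k\vv x_k+\vv z\in\mathbb C^{Mn},
\end{align}
where $\vv z\sim\mathcal{CN}(\vv 0,\sigma_{\rm z}^2\vv I)$. The server knows $\vv H=(\vv H_1,\ldots,\vv H_K)$ exactly.

\textbf{Assumption 1 (Sign Symmetry):} For every $\eps\in\{\pm1\}^K$, the tuple $(\varepsilon_1\vv H_1,\ldots,\varepsilon_K\vv H_K)$ has the law of $\vv H$. Also, $\E\|\vv H_k\|^2\le M$.

The symmetry holds whenever the devices have independent uniform carrier phases, regardless of path loss or multipath. The main example is \emph{flat Rayleigh fading}, in which each device has an independent $\mathcal{CN}(0,1)$ gain to each antenna, constant within the round.

Let $W$ collect everything that any device knows, apart from its own data and private randomness. It may contain feedback, local phase estimates, and shared randomness. We give $W$ to all devices and to the server. The devices have \emph{$b$ bits of channel knowledge} if
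\begin{align}
I(W;\vv H)\le b\ln2. \label{eq:info}
\end{align}
Any $b$-bit broadcast computed from $\vv H$ qualifies. Exact quadrants of $K$ scalar Rayleigh channels correspond to $b=2K$.

The signal $\vv x_k$ is any measurable function of $W$, the data of device $k$, and its private randomness, subject to
\begin{align}
\E\{\|\vv x_k\|^2\mid W\}\le nP. \label{eq:power}
\end{align}
The pair $(\vv H,W)$, the noise, and the data and private randomness of the individual devices are mutually independent. We set $\SNR=P/\sigma_{\rm z}^2$ and define the \emph{uplink load}
\begin{align}
C=\frac{2Mn}{s}\ln(1+K\,\SNR).
\end{align}
Any auxiliary uplink transmission is counted in $n$.

\subsection{Heterogeneity-Aware Performance Measure}
As in \cite{wafel}, device $k$ has its own batch size $B_k$, and the normalized updates are independent. We take them to be $\vv u_k\sim\mathcal N(\vv 0,\vv I_s)$. The sampling noise of device $k$ is proportional to $\vv u_k/\sqrt{B_k}$, and its ideal weight is proportional to $B_k$. The random part of the ideal aggregate is thus proportional to
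\begin{align}
\vv v=\sum_{k=1}^Ka_k\vv u_k,\qquad a_k=\sqrt{B_k/B_{\max}},
\end{align}
where $B_{\max}=\max_kB_k$. The \emph{effective number of devices} is
\begin{align}
\Keff=\frac1s\,\E\big\|\E\{\vv v\mid\vv y,\vv H,W\}\big\|^2 .
\end{align}
Equivalently, the minimum mean squared error in estimating $\vv v$ is $s(\sum_ka_k^2-\Keff)$.

With equal batch sizes, receiving $j$ updates without error gives $\Keff=j$. A noiseless aggregate with fixed weights $\balpha$ that sum to one gives $\Keff=1/\|\balpha\|^2$. Section V relates $\Keff$ to the speedup of learning. We write $K^*(b)$ for its supremum over all $W$ and all encoders that satisfy \eqref{eq:info} and \eqref{eq:power}.

By the Cauchy--Schwarz inequality, every vector $\tilde{\vv y}\in\R^s$ that the server can compute gives
\begin{align}
\Keff\ge\frac{(\E\{\tilde{\vv y}^\top\vv v\})^2}{s\,\E\|\tilde{\vv y}\|^2}. \label{eq:cs}
\end{align}

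\section{Weighted Scheme with Walsh Feedback}
In this section the fading is flat Rayleigh and the batch sizes are equal. The scheme uses $s$ channel uses and one antenna, with gains $h_k$. The variables $\gamma_k=\sqrt2\,\mathfrak{Re}\{h_k\}$ are independent standard normals.

\subsection{Transmission Scheme}
Choose integers $q,J\ge1$, let $g=2^{q-1}$, and suppose that $Jg\le K$. Form $J$ groups of $g$ devices. The remaining devices stay silent.

Each group uses a codebook made of the rows of the $g\times g$ Walsh--Hadamard matrix and their negatives. The server finds the codeword $(c_k)$ that maximizes $\sum_kc_k\gamma_k$ over the group, and announces it with $q$ bits. Device $k$ then sends $\vv x_k=\sqrt P\,c_k\vv u_k$. The feedback totals $Jq$ bits, and it changes only the signs of the transmitted signals.

\subsection{Aggregation Scheme}
The server forms
\begin{align}
\tilde{\vv y}=\sqrt{2/P}\,\mathfrak{Re}\{\vv y\}=\sum_kc_k\gamma_k\vv u_k+\tilde{\vv z},
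\end{align}
where the sum is over active devices and $\tilde{\vv z}\sim\mathcal N(\vv 0,\vv I_s/\SNR)$. The aggregation weights are proportional to $c_k\gamma_k$. Let $\nu_g$ be the expected largest absolute value of $g$ independent standard normals. Then $\nu_1^2=2/\pi$, and $\nu_g^2=(2+o(1))\ln g$ as $g\to\infty$.

\begin{theorem}
Under flat Rayleigh fading and equal batch sizes, the scheme uses $Jq$ bits and achieves
\begin{align}
\Keff\ge\frac{J\nu_g^2}{1+1/(Jg\,\SNR)} .
\end{align}
\end{theorem}
\begin{IEEEproof}
The Walsh rows are orthogonal, so their inner products with the gains of a group are independent $\mathcal N(0,g)$ variables. Hence
\begin{align}
\zeta:=\E\Big\{\sum_kc_k\gamma_k\Big\}=J\sqrt g\,\nu_g . \label{eq:zeta}
\end{align}
We have $\E\{\tilde{\vv y}^\top\vv v\}=s\zeta$ and $\E\|\tilde{\vv y}\|^2=s(Jg+1/\SNR)$. Now apply \eqref{eq:cs}.
\end{IEEEproof}

\section{Converse Analysis}
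Let $h_2$ be the binary entropy in bits. For $\rho\in[0,1]$, define
\begin{align}
\Phi(\rho)=\Big[1-h_2\Big(\frac{1-\sqrt\rho}{2}\Big)\Big]\ln2=\sum_{i\ge1}\frac{\rho^i}{2i(2i-1)} . \label{eq:Phi}
\end{align}
This function is increasing and convex, and $\Phi(\rho)\ge\rho/2$. Let $\psi$ be its inverse, extended by $\psi(x)=1$ for $x\ge\ln2$. Then $\psi$ is concave and $\psi(x)\le\min\{1,2x\}$. Define
\begin{align}
\Psi(x)=\max\Big\{\sum_ka_k^2\psi(x_k):\ x_k\ge0,\ \sum_kx_k\le x\Big\}.
\end{align}
We always have $\Psi(x)\le2x$. For equal batch sizes, $\Psi(x)=K\psi(x/K)$. The following is our main result.

\begin{theorem}
Let $K\ge3$, let Assumption 1 hold, and let the updates be independent standard Gaussian vectors. For all $s$, $n$, $M$, and all side information and encoders satisfying \eqref{eq:info} and \eqref{eq:power},
\begin{align}
\sqrt{\Keff}\le\sqrt{\Psi\big(b\ln2+\tfrac12\sqrt K\big)}+6\sqrt{C\sqrt K\ln K}. \label{eq:main}
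\end{align}
In addition,
\begin{align}
\sqrt{\Keff}\le\sqrt{2b\ln2}+\sqrt{4sC\ln K+3}. \label{eq:small}
\end{align}
\end{theorem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\begin{remark}
The bound \eqref{eq:main} depends on the model size only through $n/s$. It remains informative when $s$ is much larger than $K$, as is typical in FL. The bound \eqref{eq:small} is useful for small models.
\end{remark}

\begin{remark}
A capacity bound for one receiver cannot give \eqref{eq:main}, because a sum takes few bits to describe. The proof instead lets $2N$ virtual receivers hear the same transmissions through different signs. Together they collect at most $2N$ times the capacity of one receiver. However, $N^2$ pairs of them can each form a new weighted aggregate. Suppose that a code delivered substantial positive weights although the signs were unknown to the devices. The $N^2$ aggregates would then point in many different directions and reveal too much about the updates.
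\end{remark}

In the next two corollaries $K\to\infty$, while $M$, $\SNR$, and $n/s\ge1$ are fixed. The model size may depend on $K$ in any way.

\begin{corollary}
Let the batch sizes be equal.
\begin{enumerate}
\item Under flat Rayleigh fading, if $\min\{\sqrt K,s\}\ln^2K\ll b\ll K$, then
\begin{align}
K^*(b)=(2\ln2+o(1))\,b .
\end{align}
\item Under Assumption 1, if $b/K\to\beta$, then
\begin{align}
\limsup K^*(b)/K\le\psi(\beta\ln2). \label{eq:curve}
\end{align}
If $M=1$ and the gains are independent uniform signs, constant within the round, then $K^*(b)/K\to\psi(\beta\ln2)$.
\item Under flat Rayleigh fading, $K^*(b)=\Omega(K)$ if and only if $b=\Omega(K)$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
All upper bounds follow from Theorem 2, since $C=O(\ln K)$.

For part 1, let $q\to\infty$ slowly enough that $q=o(b)$ and $2^q\le K/b$, and take $J=\lfloor b/q\rfloor$. Then $Jg\le K$, and Theorem 1 gives $\Keff\ge(2+o(1))Jq\ln2$. For part 3, use $q=1$ and $J=\min\{\lfloor b\rfloor,K\}$.

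For part 2, assume $\beta>0$ and choose $p\in(0,1/2)$ with $1-h_2(p)<\beta$. For large $K$, there is a set of at most $2^b$ sign vectors with Hamming covering radius at most $pK$ \cite{covering}. The server announces the codeword $(c_k)$ nearest to $(h_k)$, and device $k$ sends $\sqrt P c_k\vv u_k$. Since $\sum_kc_kh_k\ge(1-2p)K$, \eqref{eq:cs} gives $\Keff\ge((1-2p)^2-o(1))K$. The supremum of $(1-2p)^2$ over such $p$ is $\psi(\beta\ln2)$.
\end{IEEEproof}

\begin{corollary}
Let $A_j$ be the sum of the $j$ largest values of $a_k^2$, with $A_j=A_K$ for $j>K$. Under flat Rayleigh fading, if $b\le K$ is an integer and $A_b\gg\sqrt K\ln^2K$, then
\begin{align}
(2/\pi-o(1))A_b\le K^*(b)\le(2\ln2+o(1))A_b .
\end{align}
\end{corollary}
\begin{IEEEproof}
From $\psi(x)\le\min\{1,2x\}$ we get $\Psi(x)\le A_{\lceil2x\rceil}$. Also $A_j\le(j/b)A_b$ for $j\ge b$, and $b\ge A_b$. With \eqref{eq:main}, these give the upper bound. For the lower bound, let each of the $b$ fastest devices learn $c_k=\operatorname{sign}\gamma_k$ and send $\sqrt Pa_kc_k\vv u_k$. Then \eqref{eq:cs} gives $\Keff\ge(2/\pi)A_b^2/(A_b+1/\SNR)$.
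\end{IEEEproof}

\begin{remark}
In this regime, giving one bit to each of the $b$ fastest devices is asymptotically within a factor $\pi\ln2<2.2$ of the best joint design of feedback and codes.
\end{remark}

\section{Convergence Analysis}
We now consider learning over $T$ rounds.

\textbf{Assumption 2 (Losses and Data):} The loss $F(\vv w)=\E\,\ell(\vv w,\xi)$ is $\mu$-strongly convex, has an $L$-Lipschitz gradient, and has its minimizer in $\|\vv w\|\le D$. The gradient $\nabla\ell(\vv w,\xi)$ is unbiased, with variance at most $\sigma_{\rm g}^2$. All devices sample from the same law.

\textbf{Assumption 3 (Stateless Devices):} In round $t$, device $k$ draws $\tau B_k$ fresh samples. Its signal is any function of these samples, of $W_t$, and of fresh private randomness. The pair $(\vv H_t,W_t)$ is generated from the record $\mathcal F_{t-1}=(\vv H_i,W_i,\vv y_i)_{i<t}$ and fresh randomness, by a rule that does not depend on the learning problem. Assumption 1, \eqref{eq:info}, and \eqref{eq:power} hold in every round and for every problem.

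Assumption 3 permits any local processing, including $\tau$ local gradient steps. If the fading is independent across rounds, $W_t$ may contain all of $\mathcal F_{t-1}$ at no cost in \eqref{eq:info}. The model broadcast and outdated channel reports are then free.

Let $\mathcal E_T$ be the infimum, over such protocols, of the worst-case value of $\E\|\hat{\vv w}-\vv w^*\|^2$. Here $\vv w^*$ is the minimizer and $\hat{\vv w}$ is computed from $\mathcal F_T$. Put $\sigma^2=\sigma_{\rm g}^2/(\tau B_{\max})$. Let $\bar K$ be the square of the smaller of the right-hand sides of \eqref{eq:main} and \eqref{eq:small}.

\begin{theorem}
Under Assumptions 1--3, for $K\ge3$ and every $T$,
\begin{align}
\mathcal E_T\ge\Big(\frac{\mu^2T\bar K}{\sigma^2}+\frac{\pi^2}{D^2}\Big)^{-1}. \label{eq:lower}
\end{align}
Suppose also that the batch sizes are equal, $n\ge s$, and the fading is flat Rayleigh and independent across rounds. If $Jq\le b$ and $Jg\le K$, with $g=2^{q-1}$, then
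\begin{align}
\limsup_{T\to\infty}T\mathcal E_T\le\frac{\sigma^2}{\mu^2J\nu_g^2}\Big(1+\frac{1+4L^2D^2/\sigma^2}{Jg\,\SNR}\Big). \label{eq:upper}
\end{align}
\end{theorem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

Choosing $q$ and $J$ as in Corollary 1 gives the following.

\begin{corollary}
Assume the conditions of \eqref{eq:upper} and of part 1 of Corollary 1, with $\mu,L,D,\sigma$ fixed. As $K\to\infty$, both $\liminf_TT\mathcal E_T$ and $\limsup_TT\mathcal E_T$ equal
\begin{align}
(1+o(1))\,\frac{\sigma^2}{\mu^2\,(2\ln2)\,b}.
\end{align}
\end{corollary}

\begin{remark}
With error-free averaging, the corresponding constant is $\sigma^2/(\mu^2K)$. Limited channel knowledge thus replaces $K$ by $(2\ln2)b$. Within the range of Corollary 3, adding devices without adding bits does not improve the leading term.
\end{remark}

\begin{remark}
Statelessness is a real restriction. The hard problem in Appendix B is quadratic. For that problem, devices with memory could average their samples for $T\gg K$ rounds and then report one at a time.
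\end{remark}

\section{Comparison with Quadrant Compensation}
Consider equal batch sizes, flat Rayleigh fading, $M=1$, and $n=s$.

After quadrant compensation \cite{wafel}, the phase of $h_k$ is uniform on $[0,\pi/2)$. The weight $\mathfrak{Re}\{e^{-\mathrm i\pi/4}h_k\}$ then has mean $\sqrt{2/\pi}$ and second moment $1/2+1/\pi$. By \eqref{eq:cs}, two bits per device give
\begin{align}
\liminf\Keff/K\ge4/(\pi+2)\approx0.778 .
\end{align}
By \eqref{eq:curve}, any scheme that attains this fraction asymptotically needs at least $\Phi(4/(\pi+2))/\ln2>0.67$ bits per device. Quadrant compensation is therefore within a factor of three of the least possible channel information.

The weights in \cite{wafel} are required to be nonnegative. This has a price when bits are scarce. Consider a linear scheme $\vv x_k=p_k(W)\vv u_k$, with complex scalars $p_k$ and at most $2^b$ values of $W$. Suppose that, almost surely, some nonzero complex equalizer $\omega$ makes all the weights $\mathfrak{Re}\{\omega h_kp_k\}$ nonnegative.

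For a fixed precoder with $j$ active devices, the points $h_kp_k$ lie in a common half-plane through the origin with probability $j2^{1-j}$ \cite{wendel}. By a union bound, the chosen precoder has at least $j$ active devices with probability at most $j2^{b+1-j}$. Since $\Keff$ is at most the expected number of active devices, summing over $j$ gives
\begin{align}
\Keff\le b+O(\ln(b+2)).
\end{align}
Such schemes asymptotically gain at most one device per bit. The signed weights of Section III gain $2\ln2\approx1.39$.

\section{Conclusions}
Under sign-symmetric fading and fixed communication resources, the speedup of over-the-air aggregation is limited by how much the devices know about the current channels. Over a wide range of budgets in flat Rayleigh fading, uncoded transmission with weighted aggregation is asymptotically optimal among all codes, and a bit is worth $2\ln2$ devices.

The results leave two gaps. For large models, we do not determine $K^*(b)$ when $b=O(\sqrt K\ln^2K)$. For Rayleigh fading with $b$ proportional to $K$, we determine it only up to a constant factor. The converse is also a large-network result: its remainder term makes it uninformative for a few dozen devices.

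\appendices
\section{Proof of Theorem 2}
\subsection{Reduction to Unknown Signs}
Draw $\eps$ uniformly from $\{\pm1\}^K$, independently of all the variables of Section II. Set $\bar{\vv H}_k=\varepsilon_k\vv H_k$ and $O=(W,\bar{\vv H})$. By Assumption 1, $\bar{\vv H}$ is independent of $\eps$. Therefore
\begin{align}
I(\eps;O)&=I(\eps;W\mid\bar{\vv H})\le I(\eps,\bar{\vv H};W)\nonumber\\
&=I(\vv H;W)\le b\ln2. \label{eq:signinfo}
\end{align}

Condition on $O$, which fixes the encoders. Let $m=2Mn$, and let $\vv r_k\in\R^m$ stack the real and imaginary parts of $\sqrt2\,\bar{\vv H}_k\vv x_k/\sigma_{\rm z}$. The pairs $(\vv u_k,\vv r_k)$ are independent of each other and of $\eps$. The server observes
\begin{align}
\vv y(\eps)=\sum_k\varepsilon_k\vv r_k+\vv n,\qquad\vv n\sim\mathcal N(\vv 0,\vv I_m). \label{eq:virtual}
\end{align}
This expression defines an observation for \emph{every} deterministic sign vector, including those that cannot occur together with $O$. We call these observations virtual receivers. They share the same $\vv r_k$ and have independent noises. Define
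\begin{align}
C_O=\frac ms\ln\Big(1+\frac1m\sum_k\E\{\|\vv r_k\|^2\mid O\}\Big).
\end{align}
Assumption 1 and \eqref{eq:power} give $\E\|\vv r_k\|^2\le m\,\SNR$. By Jensen's inequality, $\E\,C_O\le C$.

For random vectors in $\R^s$, write $\langle\vv f,\vv f'\rangle=\E\{\vv f^\top\vv f'\}/s$, with $O$ and all sign vectors held fixed. Let $|\cdot|$ be the associated norm. The $\vv u_k$ are orthonormal in this inner product. The \emph{weight vector} of $\vv f$ is
\begin{align}
\balpha(\vv f)=[\langle\vv f,\vv u_1\rangle,\ldots,\langle\vv f,\vv u_K\rangle]^\top ,
\end{align}
and Bessel's inequality gives $\|\balpha(\vv f)\|\le|\vv f|$. Finally, let $\kappa(\eps)=|\E\{\vv v\mid\vv y(\eps)\}|^2$. Then $\Keff=\E\,\kappa(\eps)$, where the average is over $O$ and $\eps$.

\subsection{Virtual Receivers}
The value of $O$ is fixed in the following three lemmas.

\begin{lemma}
Let $\eps,\bchi\in\{\pm1\}^K$, and let $\vv f$ be a zero-mean function of $\vv y(\eps)$ with $|\vv f|\le1$. There is a function $\vv f'$ of the pair $(\vv y(\eps),\vv y(\bchi))$ with $|\vv f'|\le1$ and
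\begin{align}
\balpha(\vv f')=\bchi\odot\eps\odot\balpha(\vv f).
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $S_\pm=\{k:\varepsilon_k\chi_k=\pm1\}$, and let $\vv n,\vv n'$ be the two noises. Define
\begin{align}
\vv y_\pm=\frac{\vv y(\eps)\pm\vv y(\bchi)}2=\sum_{k\in S_\pm}\varepsilon_k\vv r_k+\frac{\vv n\pm\vv n'}2 .
\end{align}
The Gaussian vectors $\vv n+\vv n'$ and $\vv n-\vv n'$ are independent. Hence $(\vv y_+,(\vv u_k)_{k\in S_+})$ is independent of $(\vv y_-,(\vv u_k)_{k\in S_-})$. Also, $\vv y(\eps)=\vv y_++\vv y_-$.

Put $\vv f_\pm=\E\{\vv f\mid\vv y_\pm\}$ and $\vv f'=\vv f_+-\vv f_-$. The zero-mean functions of $\vv y_+$ and those of $\vv y_-$ form orthogonal subspaces, and $\vv f_\pm$ are the projections of $\vv f$ on them. Thus
\begin{align}
|\vv f'|^2=|\vv f_+|^2+|\vv f_-|^2\le|\vv f|^2\le1 .
\end{align}
For $k\in S_+$, independence gives $\E\{\vv f\mid\vv y_+,\vv u_k\}=\vv f_+$ and $\langle\vv f_-,\vv u_k\rangle=0$. Hence $\langle\vv f',\vv u_k\rangle=\langle\vv f,\vv u_k\rangle$. For $k\in S_-$, the same argument gives $\langle\vv f',\vv u_k\rangle=-\langle\vv f,\vv u_k\rangle$.
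\end{IEEEproof}

\begin{lemma}
Let $\mathcal Y$ consist of $2N$ virtual receivers with arbitrary sign vectors. There is a matrix $\bGamma\succeq\vv 0$ with $\tr\bGamma\le2NC_O$ such that
\begin{align}
(\blambda^\top\balpha(\vv f))^2\le\blambda^\top\bGamma\blambda \label{eq:ellipsoid}
\end{align}
for all $\blambda\in\R^K$ and all functions $\vv f$ of $\mathcal Y$ with $|\vv f|\le1$.
\end{lemma}
\begin{IEEEproof}
Let $\hat{\vv u}_k=\E\{\vv u_k\mid\mathcal Y\}$ and $\Gamma_{kl}=\langle\hat{\vv u}_k,\hat{\vv u}_l\rangle$. Since $\blambda^\top\balpha(\vv f)=\langle\vv f,\sum_k\lambda_k\hat{\vv u}_k\rangle$, the Cauchy--Schwarz inequality gives \eqref{eq:ellipsoid}.

A law with mean $\vv m$ has relative entropy at least $\|\vv m\|^2/2$ from the standard Gaussian law. Apply this to the posterior of $(\vv u_1,\ldots,\vv u_K)$ and then use data processing:
\begin{align}
s\tr\bGamma\le2I(\vv u_1,\ldots,\vv u_K;\mathcal Y)\le2I(\vv r_1,\ldots,\vv r_K;\mathcal Y).
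\end{align}
The $\vv r_k$ are independent, so the signal in \eqref{eq:virtual} has total variance at most $\sum_k\E\|\vv r_k\|^2$ for every choice of signs. The Gaussian capacity bound for one receiver is therefore $sC_O/2$. The noises are independent, so the last mutual information is at most $NsC_O$.
\end{IEEEproof}

We use the following matrix Chernoff bound \cite[Thm.~5.1.1]{tropp}. If $\vv X_i$ are independent positive semidefinite $K\times K$ matrices with $\|\vv X_i\|\le\Delta$, then
\begin{align}
\E\Big\|\sum_i\vv X_i\Big\|\le(e-1)\Big\|\sum_i\E\vv X_i\Big\|+\Delta\ln K. \label{eq:chernoff}
\end{align}

\begin{lemma}
For each sign vector $\eps$, let $\vv f_{\eps}$ be a zero-mean function of $\vv y(\eps)$ with $|\vv f_{\eps}|\le1$, and set $\vv p(\eps)=\eps\odot\balpha(\vv f_{\eps})$. Let $(\eps,\vv d)$ be a random pair in $\{\pm1\}^K\times[-2,2]^K$ with $\E\{\vv d\vv d^\top\}\preceq\sqrt K\,\vv I$. Then
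\begin{align}
\E\,(\vv d^\top\vv p(\eps))^2\le36\,C_O\sqrt K\ln K .
\end{align}
\end{lemma}
\begin{IEEEproof}
Draw $N$ independent copies $(\eps^i,\vv d^i)$ of the pair. Independently, draw $N$ independent uniform sign vectors $\bchi^j$. Fix these draws, and let $\bGamma$ be the matrix of Lemma 2 for the $2N$ receivers with signs $\eps^i$ and $\bchi^j$.

By Lemma 1, each $\bchi^j\odot\vv p(\eps^i)$ is the weight vector of a function of these receivers with norm at most one. Apply \eqref{eq:ellipsoid} with $\blambda^{ij}=\bchi^j\odot\vv d^i$. The signs $\bchi^j$ cancel on the left, which leaves
\begin{align}
\big((\vv d^i)^\top\vv p(\eps^i)\big)^2\le(\blambda^{ij})^\top\bGamma\blambda^{ij}.
\end{align}
Let $\bLambda=\sum_{i,j}\blambda^{ij}(\blambda^{ij})^\top$. The right-hand sides sum to $\tr(\bGamma\bLambda)\le2NC_O\|\bLambda\|$. Averaging over the draws gives
\begin{align}
N^2\,\E\,(\vv d^\top\vv p(\eps))^2\le2NC_O\,\E\|\bLambda\|. \label{eq:count}
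\end{align}

To bound the norm, write
\begin{align}
\bLambda=\sum_j\vv D_j\vv Q\vv D_j,\qquad\vv Q=\sum_i\vv d^i(\vv d^i)^\top,
\end{align}
where $\vv D_j=\operatorname{diag}(\bchi^j)$. Given $\vv Q$, the summands of $\bLambda$ are independent and have norm $\|\vv Q\|$. Their mean is the diagonal part of $\vv Q$, whose entries are at most $4N$. The summands of $\vv Q$ have norm at most $4K$. Two applications of \eqref{eq:chernoff} give
\begin{align}
\E\|\bLambda\|&\le4(e-1)N^2+\E\|\vv Q\|\ln K,\\
\E\|\vv Q\|&\le(e-1)N\sqrt K+4K\ln K .
\end{align}
Let $x=\sqrt K\ln K$ and $N=\lceil x\rceil$. For $K\ge3$ we have $x\le N\le1.6x$. Hence
\begin{align}
\frac{\E\|\bLambda\|}{N}\le7N+2x+\frac{4x^2}{N}\le18x .
\end{align}
Substituting in \eqref{eq:count} proves the lemma.
\end{IEEEproof}

\subsection{Proof of \eqref{eq:main}}
Given $O$, the signs may be strongly correlated, so Lemma 3 does not apply to their fluctuations directly. We first condition on a very noisy copy of them. Let
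\begin{align}
\tilde\eps=\eps+K^{1/4}\vv g,\qquad\hat\eps=\E\{\eps\mid O,\tilde\eps\},
\end{align}
where $\vv g\sim\mathcal N(\vv 0,\vv I_K)$ is independent of everything else. Let $\vv a=[a_1,\ldots,a_K]^\top$ and $\vv d=\vv a\odot(\eps-\hat\eps)$, so that $|d_k|\le2$. In every direction, the conditional mean $\hat\eps$ estimates $\eps$ at least as well as $\tilde\eps$ does. Since $a_k\le1$, it follows that $\E\{\vv d\vv d^\top\mid O\}\preceq\sqrt K\,\vv I$.

Take $\vv f_{\eps}=\E\{\vv v\mid\vv y(\eps)\}/\sqrt{\kappa(\eps)}$, or zero if $\kappa(\eps)=0$. Using $\|\vv p(\eps)\|\le1$, we obtain
\begin{align}
\sqrt{\kappa(\eps)}=\langle\vv f_{\eps},\vv v\rangle&=(\vv a\odot\eps)^\top\vv p(\eps)\nonumber\\
&\le\|\vv a\odot\hat\eps\|+|\vv d^\top\vv p(\eps)| .
\end{align}
Apply Lemma 3 for each value of $O$. Minkowski's inequality and $\E\,C_O\le C$ then yield
\begin{align}
\sqrt{\Keff}\le\Big(\sum_ka_k^2\,\E\hat\varepsilon_k^2\Big)^{1/2}+6\sqrt{C\sqrt K\ln K}. \label{eq:almost}
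\end{align}

Let $I_k=I(\varepsilon_k;O,\tilde\eps)$. By \eqref{eq:Phi} and convexity, $I_k=\E\,\Phi(\hat\varepsilon_k^2)\ge\Phi(\E\hat\varepsilon_k^2)$. Thus $\E\hat\varepsilon_k^2\le\psi(I_k)$. The signs are unconditionally independent, so \eqref{eq:signinfo} gives
\begin{align}
\sum_kI_k&\le I(\eps;O)+I(\eps;\tilde\eps\mid O)\nonumber\\
&\le b\ln2+\frac K2\ln\Big(1+\frac1{\sqrt K}\Big)\le b\ln2+\frac{\sqrt K}2 .
\end{align}
The sum in \eqref{eq:almost} is therefore at most $\Psi(b\ln2+\sqrt K/2)$. This proves \eqref{eq:main}.

\subsection{Proof of \eqref{eq:small}}
Fix $O$ and $\eps$. Write $\vv u_k=\delta_k\bar{\vv u}_k$, where the $\delta_k$ are uniform signs and the $\bar{\vv u}_k$ are standard Gaussian vectors, all independent. Give the server the collection $\mathcal R$ of all $\bar{\vv u}_k$ and all private randomness. This can only increase $\kappa(\eps)$.

Given $\mathcal R$, each $\vv r_k$ is a function of one sign. Thus $\vv r_k=\vv r_k^0+\delta_k\vv r_k^1$, where $\vv r_k^0$ and $\vv r_k^1$ are known and $\E\|\vv r_k^1\|^2\le\E\|\vv r_k\|^2$. After subtracting $\sum_k\varepsilon_k\vv r_k^0$, the server has
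\begin{align}
\vv y'=\sum_kt_k\vv r_k^1+\vv n,\qquad t_k=\varepsilon_k\delta_k .
\end{align}
The law of $(\vv t,\mathcal R,\vv y')$ does not depend on $\eps$. With $\hat t_k=\E\{t_k\mid\vv y',\mathcal R\}$, the posterior mean of $\vv u_k$ is $\varepsilon_k\hat t_k\bar{\vv u}_k$. Hence
\begin{align}
\kappa(\eps)\le\eps^\top\bGamma_O\eps,
\end{align}
where $\bGamma_O$ is the Gram matrix of the vectors $a_k\hat t_k\bar{\vv u}_k$ and depends only on $O$. The vectors $\hat t_k\bar{\vv u}_k$ are projections of the orthonormal vectors $t_k\bar{\vv u}_k$ on one subspace. Therefore $\vv 0\preceq\bGamma_O\preceq\vv I$.

From $\Phi(\rho)\ge\rho/2$ and the Gaussian capacity bound,
\begin{align}
\sum_k\E\hat t_k^2\le2I(\vv t;\vv y'\mid\mathcal R)\le sC_O .
\end{align}
Since $\hat t_k^2\le1$, this gives
\begin{align}
\tr\bGamma_O&\le4sC_O\ln K+K\,\E\big(\|\bar{\vv u}_1\|^2/s-4\ln K\big)_+\nonumber\\
&\le4sC_O\ln K+3 .
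\end{align}
The last step uses $x_+\le(4/e)e^{x/4}$ and $\E\exp(\|\bar{\vv u}_1\|^2/(4s))\le\sqrt2$.

Let $\bchi$ be a uniform sign vector, let $\vv g$ be standard Gaussian, and let $0<x<1$. Using $\cosh u\le e^{u^2/2}$,
\begin{align}
\E\,e^{\frac x2\bchi^\top\bGamma_O\bchi}&=\E\,e^{\sqrt x\,\vv g^\top\bGamma_O^{1/2}\bchi}\le\E\,e^{\frac x2\vv g^\top\bGamma_O\vv g}\nonumber\\
&=\det(\vv I-x\bGamma_O)^{-1/2}\le\exp\frac{x\tr\bGamma_O}{2(1-x)} .
\end{align}
Apply the Donsker--Varadhan inequality to the law of $\eps$ given $O$, with the uniform law as reference. Averaging over $O$ and using \eqref{eq:signinfo} gives
\begin{align}
\Keff\le\frac{2b\ln2}{x}+\frac{4sC\ln K+3}{1-x}.
\end{align}
Taking the infimum over $x$ proves \eqref{eq:small}.

\section{Proof of Theorem 3}
\subsection{Lower Bound}
Take $\ell(\vv w,\boldsymbol\xi)=\frac\mu2\|\vv w-\boldsymbol\xi\|^2$ with $\boldsymbol\xi\sim\mathcal N(\btheta,\frac{\sigma_{\rm g}^2}{\mu^2s}\vv I_s)$. For $\|\btheta\|\le D$, Assumption 2 holds and $\vv w^*=\btheta$. The sample mean of device $k$ in round $t$ is
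\begin{align}
\btheta+\frac{\sigma_{\rm g}}{\mu\sqrt{s\tau B_k}}\,\vv u_{k,t},
\end{align}
with $\vv u_{k,t}$ standard Gaussian. The deviations of the samples from their mean are independent of it, so they count as private randomness. For each fixed $\btheta$, Theorem 2 therefore applies to every round, with $\vv v_t=\sum_ka_k\vv u_{k,t}$.

Fix $\btheta$. By Assumption 3, later rounds depend on the samples of round $t$ only through $\mathcal F_t$. Moreover, $(\mathcal F_{t-1},\vv H_t,W_t)$ is independent of the samples, private randomness, and noise of round $t$. Hence
\begin{align}
\E\{\vv v_t\mid\mathcal F_T\}=\E\{\vv v_t\mid\mathcal F_t\}=\E\{\vv v_t\mid\vv y_t,\vv H_t,W_t\}.
\end{align}
These vectors are martingale differences. By orthogonality and Theorem 2,
\begin{align}
\E\Big\|\E\Big\{\sum_t\vv v_t\,\Big|\,\mathcal F_T\Big\}\Big\|^2\le Ts\bar K. \label{eq:fisher}
\end{align}

We finish with the van Trees argument \cite{gill}. Let $r=D/\sqrt s$. Give $\btheta$ the prior density $\varphi$ with independent entries, each having density $\cos^2(\pi\theta/(2r))/r$ on $[-r,r]$. Then $\E\|\nabla\ln\varphi\|^2=\pi^2s^2/D^2$. The gradient in $\btheta$ of the joint log-density of $\btheta$ and all the samples is
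\begin{align}
\vv S=\nabla\ln\varphi(\btheta)+\frac{\mu\sqrt s}{\sigma}\sum_t\vv v_t .
\end{align}
We may assume $\|\hat{\vv w}\|\le D$. The output is a randomized function of the samples, and $\varphi$ vanishes on the boundary of its support. Integration by parts thus gives $\E\{(\hat{\vv w}-\btheta)^\top\vv S\}=s$.

In this identity, replace $\vv S$ by $\E\{\vv S\mid\btheta,\mathcal F_T\}$. Its two terms are orthogonal, because the second has mean zero given $\btheta$. The Cauchy--Schwarz inequality and \eqref{eq:fisher} yield
\begin{align}
s^2\le\E\|\hat{\vv w}-\btheta\|^2\Big(\frac{\pi^2s^2}{D^2}+\frac{\mu^2s^2T\bar K}{\sigma^2}\Big),
\end{align}
which proves \eqref{eq:lower}.

\subsection{Upper Bound}
In round $t$, the server broadcasts a model with $\|\vv w_t\|\le D$. Each active device computes the average gradient $\vv g_k$ of its samples at $\vv w_t$. Given $\vv w_t$,
\begin{align}
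\E\|\vv g_k\|^2\le G^2:=4L^2D^2+\sigma^2 .
\end{align}
Using the feedback of Section III, the device sends $\vv x_k=\sqrt{Ps}\,c_k\vv g_k/G$. This satisfies \eqref{eq:info} and \eqref{eq:power}. With $\zeta$ from \eqref{eq:zeta}, the server forms
\begin{align}
\hat{\vv g}=\frac{\sqrt2\,G}{\zeta\sqrt{Ps}}\,\mathfrak{Re}\{\vv y\}=\sum_k\frac{c_k\gamma_k}{\zeta}\,\vv g_k+\hat{\vv z},
\end{align}
where $\E\|\hat{\vv z}\|^2=G^2/(\zeta^2\,\SNR)$.

The weights are independent of the gradients, and their sum has mean one. Thus $\hat{\vv g}$ is unbiased for $\nabla F(\vv w_t)$, and
\begin{align}
\E\{\|\hat{\vv g}\|^2\mid\vv w_t\}&\le c\,\|\vv w_t-\vv w^*\|^2+V,\\
V&=(Jg\,\sigma^2+G^2/\SNR)/\zeta^2,
\end{align}
where $c=L^2\,\E(\sum_kc_k\gamma_k)^2/\zeta^2$ is finite.

Let $\vv w_{t+1}$ be the projection of $\vv w_t-\hat{\vv g}/(\mu t)$ on the ball of radius $D$, and let $e_t=\E\|\vv w_t-\vv w^*\|^2$. Strong convexity gives
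\begin{align}
e_{t+1}\le\Big(1-\frac2t+\frac{c}{\mu^2t^2}\Big)e_t+\frac{V}{\mu^2t^2}.
\end{align}
Fix $\lambda\in(1,2)$. For large $t$, the first factor is at most $1-\lambda/t$. Chung's lemma \cite{chung} states that $e_{t+1}\le(1-\lambda/t)e_t+U/t^2$ implies $\limsup te_t\le U/(\lambda-1)$. The conclusion is uniform over the problems of Assumption 2, because the recursion and the bound $e_t\le4D^2$ are. Letting $\lambda\to2$ gives $\limsup T\mathcal E_T\le V/\mu^2$. Since $\zeta^2=J^2g\nu_g^2$, this is \eqref{eq:upper}.

\end{document}
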